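# Control of the primal variable and of the optimal design in a degenerate convex variational problem from topology optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of two materials for maximal torsion stiffness leads to an energy that is convex but not strictly convex, and the known error estimates concern the stress and the energy. This paper shows that the primal variable and the design are controlled as well. Let $W$ be any finite convex function of at least quadratic growth and $f$ a nonzero constant. Let $u$ be a Lipschitz continuous minimizer of $E(v)=\int_\Omega (W(\nabla v)-fv)\,dx$ for its own Dirichlet data on a bounded Lipschitz domain in $\mathbb R^n$. Then $\|v-u\|_{L^2(\Omega)}^2\le C(E(v)-E(u))$ for every competitor $v$. In general the $L^2$ norm cannot be replaced by an $H^s$ norm with $s>0$ or an $L^p$ norm with $p>2$. For the torsion problem the inequality holds on $C^{1,1}$ domains, on all simple polygons, and, with an explicit constant, on convex domains. There, the loss of stiffness of any design of the prescribed volume bounds the square of its distance to the optimal design in the dual norm of $H^1(\Omega)$, and this exponent is sharp. On polygons, the regularized lowest-order Raviart–Thomas scheme with $\varepsilon=O(H)$ approximates the stress, the primal variable, and the design with order $H^{1/2}$ in these norms, without regularity assumptions.

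**Key words.** degenerate convex minimization, optimal design, quadratic growth, quantitative stability, mixed finite element method

## 1. Introduction

This paper gives quantitative control of the primal variable in scalar variational problems whose energy density need not be strictly convex in any fixed direction. The motivation is the optimal design of a bar made of two materials [16, 21]. Its relaxation minimizes

$$E(v):=\int_\Omega\big(\varphi_0(|\nabla v|)-v\big)\,dx\qquad\text{for }v\in V:=H^1_0(\Omega),\tag{1.1}$$

where the convex function $\varphi_0$ of section 2 is affine on an interval $[t_1,t_2]$. The quantity of practical interest is the optimal volume fraction $\theta^*$. It is a function of $|\nabla u|$ for a minimizer $u$. In the microstructure zone $\{t_1<|\nabla u|<t_2\}$ it cannot be read off from the value of the stress $\sigma$.

The finite element analysis of (1.1) in [1, 2, 6, 7, 10] provides error bounds for the stress and the energy. Carstensen, Günther, and Rabus [6] regard the primal variable as uncontrollable and, for this reason, introduce a mixed method. They prove order $1/2$ for the stress under an $H^1$ regularity assumption. Primal $L^2$ estimates are known for degenerate problems with additional structure, such as the strongly convex lower-order term in the double-well problem [9]. The energy (1.1) has no such term.

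Qualitative uniqueness is better understood. After results for particular densities [4, 17], Lledos [18] used translation invariance to prove uniqueness among uniformly continuous minimizers for a constant load and a general class of convex densities. He also treated planar problems with slowly varying load [19]. These results give no rate at which almost minimizers approach the minimizer.

The main results are the following.

1. *Quadratic growth* (Theorem 3.1). For every finite convex density of at least quadratic growth, every nonzero constant load, and every Lipschitz continuous minimizer $u$ on a bounded Lipschitz domain,
$$\|v-u\|^2_{L^2(\Omega)}\le C_\Omega\,\big(E(v)-E(u)\big).\tag{1.2}$$
An explicit class of variable loads is covered as well.

2. *Stability of the optimal design* (Theorems 3.2, 5.1, and 5.2). For (1.1), the estimate (1.2) holds if $\Omega$ is convex, of class $C^{1,1}$, or a polygon, although $\nabla u$ is unbounded at reentrant corners. On these domains the torsion stiffness $J$ satisfies
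$$\|\theta-\theta^*\|^2_{H^1(\Omega)^*}\le C\,\big(J(\theta^*)-J(\theta)\big)$$
for every design $\theta$ with the same volume as $\theta^*$.

3. *Error estimates* (Theorems 6.1 and 6.2). On polygons, the primal variable and the volume fraction of the scheme of [6] converge with order $(H+\|\varepsilon\|_\infty)^{1/2}$ in $L^2(\Omega)$ and $H^1(\Omega)^*$, respectively. The a posteriori bound of [6] controls both, up to a term of order $H$.

The coercivity in (1.2) comes from the load. The dilation $u(\lambda x)/\lambda$ solves the same equation as $u$ with the load multiplied by $\lambda$. For a positive load and $\lambda>1$ it is therefore a strict supersolution at distance $O(\lambda-1)$ from $u$, and a competitor pays a definite amount of energy for crossing it. Comparison with translates is classical, and Clarke [13] compared minimizers with their dilations to prove regularity. The passage from the resulting weak-type estimate to (1.2) uses Maz'ya's truncation method [20].

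Section 2 describes the model and the mixed scheme. Section 3 proves quadratic growth for Lipschitz minimizers, and section 4 studies the stress on polygons. Section 5 establishes the stability of the design and section 6 the error estimates. The examples of section 7 concern sharpness.

Throughout, $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and scalar product of $L^2(\Omega)$, and
$$\|g\|_*:=\sup\{(g,\phi):\ \|\phi\|_{H^1(\Omega)}\le1\}.$$
Moreover, $a^\pm:=\max\{\pm a,0\}$ and $\delta(x):=\operatorname{dist}(x,\partial\Omega)$. Integrals without a domain are taken over $\Omega$. The constant hidden in $\lesssim$ depends only on the data of the continuous problem and on the shape regularity of the mesh.

## 2. Preliminaries

### 2.1. The optimal design problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain. A *polygon* is the interior of a simple closed polygonal line in $\mathbb R^2$. Let $0<\mu_1<\mu_2$ and $0<t_1<t_2$ satisfy $c:=t_1\mu_2=t_2\mu_1$. Up to an additive constant, the density of [6] is

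$$\varphi_0(t)=\begin{cases}\mu_2t^2/2&\text{for }0\le t\le t_1,\\ c\,(t-t_1/2)&\text{for }t_1\le t\le t_2,\\ \mu_1t^2/2+c\,(t_2-t_1)/2&\text{for }t_2\le t.\end{cases}$$

Set $\Phi_0:=\varphi_0(|\cdot|)$. Let $u$ be a minimizer of (1.1) and $\sigma:=D\Phi_0(\nabla u)$. Then $\sigma\in Q(1)$, where $Q(F):=\{\tau\in H(\operatorname{div},\Omega):\operatorname{div}\tau+F=0\}$.

A *design* is a measurable function $\theta:\Omega\to[0,1]$, the volume fraction of the stiffer material. Put $\alpha:=1/\mu_1-1/\mu_2$ and $k(\theta):=1/\mu_2+\alpha\theta$. Up to a fixed factor, the torsion stiffness is

$$J(\theta):=\min_{\tau\in Q(1)}\frac12\int k(\theta)|\tau|^2dx=\max_{v\in V}\int\Big(v-\frac{|\nabla v|^2}{2k(\theta)}\Big)dx .\tag{2.1}$$

Its optimizers satisfy $\nabla v_\theta=k(\theta)\tau_\theta$. With $\Lambda(t):=\min\{1,(t-t_1)^+/(t_2-t_1)\}$, elementary calculations give

$$\Phi_0(a)=\min_{0\le\theta\le1}\Big(\frac{|a|^2}{2k(\theta)}+\frac{\alpha c^2}2\theta\Big),\qquad a=k(\Lambda(|a|))\,D\Phi_0(a),\tag{2.2}$$

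and the minimum is attained at $\theta=\Lambda(|a|)$. Define $\theta^*:=\Lambda(|\nabla u|)$. Then $\nabla u=k(\theta^*)\sigma$, with $\theta^*=1$ on $\{|\sigma|>c\}$ and $\theta^*=0$ on $\{|\sigma|<c\}$. The design $\theta^*$ maximizes $J$ among designs of the same volume; see (5.2). Every volume in $(0,|\Omega|)$ arises for a suitable $c>0$; see [21] and [12, Theorem 3.1].

The function $u$ solves the linear equation $-\operatorname{div}(k(\theta^*)^{-1}\nabla u)=1$, which is uniformly elliptic. Hence $u$ is Hölder continuous on $\overline\Omega$ and positive in $\Omega$ [14, Chapter 8].

### 2.2. Convexity control and comparison

Since $\Phi_0$ is convex and $D\Phi_0$ has Lipschitz constant $\mu_2$,

$$\frac1{2\mu_2}|D\Phi_0(b)-D\Phi_0(a)|^2\le\Phi_0(b)-\Phi_0(a)-D\Phi_0(a)\cdot(b-a)\le\frac{\mu_2}2|b-a|^2 .\tag{2.3}$$

The conjugate function is $\Phi_0^*(\tau)=|\tau|^2/(2\mu_2)+\frac\alpha2(|\tau|^2-c^2)^+$. For $F\in L^2(\Omega)$ let $E_F(v):=\int(\Phi_0(\nabla v)-Fv)\,dx$. All minimizers of $E_F$ in $V$ have the same stress $\sigma_F\in Q(F)$. Convex duality and the strong convexity of $\Phi_0^*$ give

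$$\min_VE_F=-\int\Phi_0^*(\sigma_F)\,dx,\qquad \frac{\|\tau-\sigma\|^2}{2\mu_2}\le\int\big(\Phi_0^*(\tau)-\Phi_0^*(\sigma)\big)dx\quad\text{for }\tau\in Q(1).\tag{2.4}$$

**Lemma 2.1.** *Let $D\subset\Omega$ be open, $U\in H^1(D)$, $v\in V$, and $\kappa>0$. Extend functions in $H^1_0(D)$ by zero.*

(a) *If $-\operatorname{div}D\Phi_0(\nabla U)\ge1+\kappa$ weakly in $D$ and $\phi:=(v-U)^+\in H^1_0(D)$, then $\kappa\int\phi\,dx\le E(v)-E(v-\phi)$.*

(b) *If $-\operatorname{div}D\Phi_0(\nabla U)\le1-\kappa$ weakly in $D$ and $\phi:=(U-v)^+\in H^1_0(D)$, then $\kappa\int\phi\,dx\le E(v)-E(v+\phi)$.*

*In both cases, $\phi=0$ if $v=u$.*

*Proof.* In (a), convexity yields
$$E(v)-E(v-\phi)=\int_{\{\phi>0\}}\big(\Phi_0(\nabla v)-\Phi_0(\nabla U)-\phi\big)dx\ge\int_D\big(D\Phi_0(\nabla U)\cdot\nabla\phi-\phi\big)dx\ge\kappa\int\phi\,dx.$$
The proof of (b) is the same. The last assertion follows from the minimality of $u$. ∎

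### 2.3. Regularization and mixed discretization

The Yosida regularization $\Phi^*_\varepsilon$ of $\Phi_0^*$ is the conjugate of $\Phi_\varepsilon:=\Phi_0+\varepsilon|\cdot|^2/2$. Every $a\in\partial\Phi_0^*(\tau)$ satisfies $|a|\le|\tau|/\mu_1$, and so

$$\frac{|\tau|^2}{2(\mu_2+\varepsilon)}\le\Phi^*_\varepsilon(\tau)\le\Phi_0^*(\tau)\le\Phi_\varepsilon^*(\tau)+\frac{\varepsilon|\tau|^2}{2\mu_1^2}.\tag{2.5}$$

Let $\mathcal T$ be a shape-regular triangulation of a polygon $\Omega$, with mesh-size function $h$ and maximal mesh size $H$. Let $0<\varepsilon\le1$ be piecewise constant. The lowest-order scheme of [6] seeks $(u_{\varepsilon h},\sigma_{\varepsilon h})\in P_0(\mathcal T)\times RT_0(\mathcal T)$ with

$$(D\Phi^*_\varepsilon(\sigma_{\varepsilon h}),\tau_h)+(u_{\varepsilon h},\operatorname{div}\tau_h)=0\quad\text{for all }\tau_h\in RT_0(\mathcal T),\qquad\operatorname{div}\sigma_{\varepsilon h}+1=0.\tag{2.6}$$

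It has a unique solution [6, Theorem 4.1]. The discrete gradient and the discrete volume fraction are
$$p_{\varepsilon h}:=D\Phi_\varepsilon^*(\sigma_{\varepsilon h}),\qquad\theta_{\varepsilon h}:=\Lambda(|p_{\varepsilon h}|).$$
Note that $\sigma_{\varepsilon h}=D\Phi_0(p_{\varepsilon h})+\varepsilon p_{\varepsilon h}$ and $|p_{\varepsilon h}|\le|\sigma_{\varepsilon h}|/\mu_1$.

## 3. Quadratic growth of the energy

### 3.1. Arbitrary convex densities

In this subsection, $W:\mathbb R^n\to\mathbb R$ is convex with $W(a)/|a|\to\infty$ as $|a|\to\infty$, and $E(v):=\int(W(\nabla v)-fv)\,dx$. The load $f\in C^1(\mathbb R^n)$ satisfies

$$\beta f+X\cdot\nabla f>0\ \text{ on }\overline\Omega\quad\text{for some }X(x)=x_0+\beta x\text{ with }x_0\in\mathbb R^n,\ \beta\in\mathbb R.\tag{3.1}$$

Every nonzero constant satisfies (3.1). So does every load with a positive derivative in one fixed direction, and every load with $R|\nabla f|<f$ on $\overline\Omega$ if $\Omega$ lies in a ball of radius $R$.

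**Theorem 3.1.** *Let $\Omega$ be a bounded Lipschitz domain and assume (3.1). Let $u\in W^{1,\infty}(\Omega)$ minimize $E$ in $u+W^{1,1}_0(\Omega)$. Then all $v\in u+W_0^{1,1}(\Omega)$ satisfy*
$$\int\min\{|v-u|^2,|v-u|\}\,dx\lesssim E(v)-E(u).$$
*If, in addition, $\liminf_{|a|\to\infty}W(a)/|a|^2>0$, then $\|v-u\|^2\lesssim E(v)-E(u)$. The constants depend only on $\Omega$, $W$, $f$, and $\|u\|_{W^{1,\infty}(\Omega)}$.*

The density need not be differentiable, isotropic, or strictly convex anywhere.

*Proof. Step 1: the stress.* Let $W'(a;\xi)$ denote the directional derivative. Since $\nabla u$ is bounded, $P(\xi):=\int W'(\nabla u;\xi)\,dx$ is sublinear and continuous on $L^1(\Omega;\mathbb R^n)$. Minimality gives $\int f\phi\,dx\le P(\nabla\phi)$ for $\phi\in C_c^\infty(\Omega)$. The Hahn–Banach theorem provides $\sigma\in L^\infty(\Omega;\mathbb R^n)$ with $-\operatorname{div}\sigma=f$ and $\int\sigma\cdot\xi\,dx\le P(\xi)$ for all $\xi$. The latter implies $\sigma\in\partial W(\nabla u)$ a.e. Hence every $d\in W_0^{1,1}(\Omega)$ satisfies

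$$e(d):=E(u+d)-E(u)=\int B(x,\nabla d)\,dx,\qquad B(x,\xi):=W(\nabla u+\xi)-W(\nabla u)-\sigma\cdot\xi\ge0 .\tag{3.2}$$

Since $B(x,0)=0$, it follows that $e(d)=e(d^+)+e(-d^-)$ and

$$e\big(\min\{(d-z)^+,z'-z\}\big)=\int_{\{z<d<z'\}}B(x,\nabla d)\,dx\qquad\text{for }0\le z<z'.\tag{3.3}$$

The hypotheses are invariant under $(u,W,f,X)\mapsto(-u,W(-\,\cdot),-f,-X)$. It therefore suffices to treat $d\ge0$ with $e(d)<\infty$. Extend $d$ and $B_d:=B(\cdot,\nabla d)$ by zero. By superlinearity there is a constant $K$, independent of $d$, with $|\nabla d|\le K+B_d$.

*Step 2: the boundary layer.* The Lipschitz charts of $\partial\Omega$ provide unit vectors $\nu_1,\dots,\nu_N$ and $\ell>0$ with the following property. If $\rho>0$ is small and $x\in\Omega$ satisfies $\delta(x)<2\rho$, then $x+\ell\rho\nu_j\notin\overline\Omega$ for some $j$. For almost all such $x$,
$$d(x)\le K\ell\rho+\sum_{j=1}^N\int_0^{\ell\rho}B_d(x+t\nu_j)\,dt .$$
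Integration gives

$$\int_{\{\delta<2\rho\}}(d-K\ell\rho)^+dx\le N\ell\rho\,e(d).\tag{3.4}$$

*Step 3: comparison with a dilation.* For small $s>0$ put $T_s(x):=x+sX(x)$, $\lambda:=1+s\beta$, and $\rho:=s(1+\max_{\overline\Omega}|X|)$. The functions
$$u_s:=\lambda^{-1}u\circ T_s,\qquad\sigma_s:=\sigma\circ T_s,\qquad f_s:=\lambda f\circ T_s$$
are defined in a neighborhood of the compact set $\{x\in\Omega:\delta(x)\ge\rho\}$. There $\nabla u_s=(\nabla u)\circ T_s$, and so
$$\sigma_s\in\partial W(\nabla u_s),\qquad-\operatorname{div}\sigma_s=f_s .$$
The Lipschitz continuity of $u$ and (3.1) give constants $C_1,m>0$ such that $|u_s-u|\le C_1s$ and $f_s-f\ge ms$ on this set for all small $s$.

Set $v:=u+d$ and
$$\phi:=(v-u_s-C_1s-K\ell\rho)^+,\qquad\zeta:=\min\{1,(\delta/\rho-1)^+\},\qquad z:=2C_1s+K\ell\rho .$$
Then $(d-z)^+\le\phi\le(d-K\ell\rho)^+$ on $\{\delta\ge\rho\}$. Almost everywhere on $\{\phi>0\}$, the subgradient inequality for $\sigma_s$ shows
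$$(\sigma_s-\sigma)\cdot\nabla\phi\le W(\nabla v)-W(\nabla u_s)-\sigma\cdot(\nabla v-\nabla u_s)=B_d-B(x,\nabla u_s-\nabla u)\le B_d .$$
Test the equations for $\sigma_s$ and $\sigma$ with $\zeta\phi$ and apply (3.4). This yields
$$ms\int\zeta\phi\,dx\le\int\zeta\,(\sigma_s-\sigma)\cdot\nabla\phi\,dx+\int\phi\,(\sigma_s-\sigma)\cdot\nabla\zeta\,dx\le\big(1+2N\ell\|\sigma\|_\infty\big)\,e(d).$$
The integral of $(1-\zeta)(d-z)^+$ is bounded by (3.4), and $z$ is a fixed multiple of $s$. Hence there is $z_0>0$ such that every nonnegative $d\in W_0^{1,1}(\Omega)$ satisfies

$$z\int(d-z)^+dx\lesssim e(d)\qquad\text{for }0<z\le z_0.\tag{3.5}$$

*Step 4: truncation.* For $j\ge0$ let $z_j:=2^{-j}z_0$ and $d_j:=\min\{(d-2z_j)^+,2z_j\}$. The estimate (3.5) for $d_j$ and $z_j$ gives $z_j^2\,|\{d\ge4z_j\}|\lesssim e(d_j)$. The intervals $(2z_j,4z_j)$ are disjoint, so (3.3) implies

$$\int\min\{d,z_0\}^2dx\le64\sum_{j\ge0}z_j^2\,|\{d\ge4z_j\}|\lesssim e(d).\tag{3.6}$$

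Together with (3.5) for $z=z_0$, this proves the first assertion.

Under the additional hypothesis, $|\nabla d|^2\lesssim1+B_d$. The Friedrichs inequality and (3.6) give
$$\|(d-z_0)^+\|^2\lesssim\int_{\{d>z_0\}}|\nabla d|^2dx\lesssim|\{d>z_0\}|+e(d)\lesssim e(d).$$
This and (3.6) prove the second assertion. ∎

### 3.2. An explicit constant on convex domains

From here to the end of section 6, $E$ is the energy (1.1), and $e$ and $B$ are given by (3.2) with $W=\Phi_0$.

**Theorem 3.2.** *Let $\Omega\subset\mathbb R^n$ be convex with inradius $r$ and circumradius $R$. Then $|\nabla u|\le r/\mu_1$ a.e., and*
$$\|v-u\|^2\le\frac{33\,rR}{\mu_1}\,\big(E(v)-E(u)\big)\qquad\text{for all }v\in V.$$

The constant does not depend on $n$, $\mu_2$, or the amounts of the two materials.

*Proof.* Put $L:=r/\mu_1$. Take the circumcenter, which lies in $\overline\Omega$, as the origin, and extend $u$ by zero. Since $E(u^+)\le E(u)-\int u^-dx$, it holds that $u\ge0$.

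*Step 1: barriers.* Let $\psi(t):=t/\mu_2$ for $t\le c$ and $\psi(t):=t/\mu_1$ for $t>c$, so that $\varphi_0'(\psi(t))=t$. For $F>0$ set
$$b_F(x):=\int_0^{\delta(x)}\psi(F(r-t))\,dt .$$
Then $0\le b_F\le FL\delta$ and $D\Phi_0(\nabla b_F)=F(r-\delta)\nabla\delta$. The distance $\delta$ is concave in $\Omega$, hence superharmonic. For $0\le\phi\in V$ this gives
$$\int D\Phi_0(\nabla b_F)\cdot\nabla\phi\,dx=F\int\nabla\delta\cdot\nabla\big((r-\delta)\phi\big)\,dx+F\int\phi\,dx\ge F\int\phi\,dx.$$
Lemma 2.1(a) with $F\downarrow1$ shows $u\le L\delta$.

*Step 2: the Lipschitz bound.* For $\lambda>1$, $y\in\mathbb R^n$, and $t>0$ let
$$U(x):=\lambda^{-1}u(\lambda x+y)+t\ge t.$$
It solves $-\operatorname{div}D\Phi_0(\nabla U)=\lambda$ in $D:=\{x\in\Omega:\lambda x+y\in\Omega\}$. If $t>L(|y|+(\lambda-1)R)$, then $(u-U)^+$ is supported in the compact subset $\{L\delta\ge t\}$ of $D$. Hence $u\le U$ by Lemma 2.1. The limit $\lambda\downarrow1$, $t\downarrow L|y|$ shows that $u$ has Lipschitz constant $L$ on $\mathbb R^n$.

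*Step 3: a weak-type estimate.* Let $v=u+d\in V$ and $\kappa>0$. The claim is

$$\kappa\int(d^\pm-3\kappa LR)^+dx\le e(d).\tag{3.7}$$

For $d^+$, take $U$ as in Step 2 with $\lambda:=1+\kappa$, $y:=0$, and $t:=2\kappa LR$. Then $U\le u+3\kappa LR$. Let $w:=\min\{v,b_\lambda\}$. If $x\in\Omega$ and $\lambda x\notin\Omega$, then $x=sx'$ for some $x'\in\partial\Omega$ and $1/\lambda\le s<1$. Hence $\lambda L\delta(x)\le\kappa LR<t$. It follows that $(w-U)^+$ has compact support in $D$. Two applications of Lemma 2.1(a) give
$$\kappa\int(v-U)^+dx\le\kappa\int\big((v-b_\lambda)^++(w-U)^+\big)dx\le E(v)-E(\min\{w,U\})\le e(d).$$

For $d^-$, apply Lemma 2.1(b) in $D=\Omega$ with
$$U(x):=\frac{u((1-\kappa)x)}{1-\kappa}-2\kappa LR\quad\text{if }\kappa\le\tfrac12,\qquad U:=-b_\kappa\quad\text{if }\kappa>\tfrac12 .$$
In both cases $U\le0$ on $\partial\Omega$, $-\operatorname{div}D\Phi_0(\nabla U)\le1-\kappa$, and $U\ge u-3\kappa LR$. This proves (3.7).

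*Step 4: truncation.* Let $d\ge0$. For $t>0$, apply (3.7) with $3\kappa LR=t$ to $\min\{(d-t)^+,5t\}$. By (3.3),
$$\int\min\{(d-2t)^+,4t\}\,dx\le\frac{3LR}t\int_{\{t<d<6t\}}B(x,\nabla d)\,dx .$$
Integration over $t\in(0,\infty)$ gives $\|d\|^2/6\le3LR\,\log(6)\,e(d)$. The case $d\le0$ is identical. Since $e(d)=e(d^+)+e(-d^-)$ and $18\log6<33$, the theorem follows. ∎

## 4. Regularity of the stress on polygons

In this section $\Omega$ is a polygon. Call a disc $B_r=B(x,r)$ *admissible* if $B_{2r}\subset\Omega$, or if $x$ lies on a side and $\Omega\cap B_{2r}$ is a half disc. In the second case, extend minimizers and loads by odd reflection. Since $\Phi_0$ is radial, the Euler–Lagrange equation then holds in $B_{2r}$.

The first lemma adapts known arguments for interior regularity [8] and for smooth domains [11, 12].

**Lemma 4.1.** *There is $q>4/3$, depending only on $\Omega$, with the following property. If $\|F\|_\infty+\|\nabla F\|\le M$, then $\|\sigma_F\|_{W^{1,q}(\Omega)}\le C(M)$. Moreover, every admissible disc satisfies*

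$$\|\sigma_F\|_{L^\infty(B_r)}+\|D\sigma_F\|_{L^2(B_r)}\le C(M)\big(1+r^{-1}\|\sigma_F\|_{L^2(B_{2r})}\big).\tag{4.1}$$

*Proof.* Constants in this proof may depend on $M$. Let $u_F$ minimize $E_F$. For a constant $0<\kappa\le1$, let $w$ minimize $E_F+\kappa\|\nabla\cdot\|^2/2$ in $V$, and put $\tau:=D\Phi_\kappa(\nabla w)$. Then $\|\nabla w\|\le\|\nabla u_F\|$ and $E_F(w)-E_F(u_F)\le\kappa\|\nabla u_F\|^2/2$. By (2.3), $\tau\to\sigma_F$ in $L^2$ as $\kappa\to0$. It therefore suffices to prove (4.1) for $\tau$, uniformly in $\kappa$.

Since $\Phi_\kappa$ is strongly convex with Lipschitz gradient, $w\in H^2_{\rm loc}(B_{2r})$ and $\tau\in H^1_{\rm loc}(B_{2r})$. Let $\nu$ be a unit vector and $g:=\partial_\nu w$. For compactly supported $\phi\in H^1(B_{2r})$,

$$\int_{B_{2r}}\partial_\nu\tau\cdot\nabla\phi\,dx=-\int_{B_{2r}}F\,\partial_\nu\phi\,dx .\tag{4.2}$$

On $\{g>t_2\}$ one has $\tau=(\mu_1+\kappa)\nabla w$, and hence $\partial_\nu\tau=(\mu_1+\kappa)\nabla g$ a.e. For $t\ge t_2$ and a cutoff function $\zeta$, the choice $\phi=\zeta^2(g-t)^+$ gives
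$$\int_{B_{2r}}\zeta^2|\nabla(g-t)^+|^2dx\lesssim\int_{B_{2r}}|\nabla\zeta|^2|(g-t)^+|^2dx+|\{g>t\}\cap\operatorname{supp}\zeta| .$$
De Giorgi's local boundedness theorem [15, Chapter 7] yields $\sup_{B_{3r/2}}g\lesssim t_2+r+r^{-1}\|g\|_{L^2(B_{2r})}$. Since $\nu$ is arbitrary and $|\tau|$ is comparable to $|\nabla w|$, this is the $L^\infty$ bound.

Next take $\phi=\zeta^2g$ with $\zeta=1$ on $B_r$ and $\operatorname{supp}\zeta\subset B_{3r/2}$. The extended load has bounded variation, so the right-hand side of (4.2) is $\lesssim\|\phi\|_\infty$. The analogue of (2.3) for $\Phi_\kappa$, applied to difference quotients, gives $|\partial_\nu\tau|^2\le(\mu_2+\kappa)\,\partial_\nu\tau\cdot\nabla g$. Young's inequality then shows
$$\|\partial_\nu\tau\|^2_{L^2(B_r)}\lesssim1+\|g\|^2_{L^\infty(B_{3r/2})}.$$
This proves (4.1).

Finally, $-\mu_1\Delta u_F=F+\operatorname{div}G$, where $G:=\sigma_F-\mu_1\nabla u_F$ satisfies $|G|\le c$. On a bounded planar Lipschitz domain, $\Delta:W_0^{1,p}\to W^{-1,p}$ is an isomorphism for some $p>4$ [22, Theorem 0.5]. Thus $\|\sigma_F\|_{L^p(\Omega)}\lesssim1$, and the right-hand side of (4.1) is $\lesssim r^{-2/p}$. Choose $4/3<q<2p/(p+2)$. Hölder's inequality gives
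$$\int_{B_r}|D\sigma_F|^qdx\lesssim r^{2-q-2q/p}$$
with a positive exponent. The points of $\Omega$ at distance about $2^{-j}$ from the set of vertices are covered by a bounded number of admissible discs of radius about $2^{-j}$. Summation over $j$ concludes the proof. ∎

The next lemma shows that the stress is unbounded only where the problem is not degenerate.

**Lemma 4.2.** *The stress $\sigma$ is bounded outside any neighborhood of the reentrant corners. At each reentrant corner $x^*$, $\operatorname{ess\,inf}_{\Omega\cap B(x^*,r)}|\sigma|\to\infty$ as $r\to0$.*

*Proof.* By (4.1), only the corners need attention. Place a corner at the origin and choose $r_0$ such that $\Omega$ coincides with an open sector $S$ of angle $\omega$ in $B_{2r_0}$.

*Step 1: convex corners.* Assume $S\subset\{x_2>0\}$ and let
$$U:=K\big(x_2-x_2^2/(4r_0)+x_1^2/(8r_0)\big)\qquad\text{in }D:=S\cap B_{r_0}.$$
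For large $K$ one has $|\nabla U|\ge t_2$ and $-\mu_1\Delta U\ge2$ in $D$, and $U\ge u$ on $\partial D$. Lemma 2.1 gives $0\le u\le U\lesssim|x|$. Caccioppoli's inequality yields $\|\sigma\|_{L^2(S\cap B_r)}\lesssim r$. By (4.1), $\sigma$ is bounded near the corner.

*Step 2: a minimum principle.* Let $B$ be an admissible disc and $\nu$ a unit vector. If $B$ is centered on a side, let $\nu$ be the inner normal. The claim is that, for $t>c$,

$$\sigma\cdot\nu\ge t\ \text{ on }\partial B\quad\text{implies}\quad\sigma\cdot\nu\ge t\ \text{ a.e. in }B.\tag{4.3}$$

For $\zeta\in C_c^\infty(B)$ let $\phi:=\zeta(|\sigma|-c)^+\in H^1_0(B)$. On $\{|\sigma|>c\}$ one has $\sigma=\mu_1\nabla u$, and $\nabla\phi=0$ a.e. elsewhere. Hence
$$\int_B\sigma\cdot\operatorname{Curl}\phi\,dx=\mu_1\int_B\nabla u\cdot\operatorname{Curl}\phi\,dx=0 .$$
This proves $\operatorname{curl}\sigma=0$ a.e. on $\{|\sigma|>c\}$.

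Use coordinates centered at the center of $B$ with $\nu=(0,1)$. Then $-\operatorname{div}\sigma=F$ with $F=1$ or $F=\operatorname{sign}x_2$. The function $\psi:=\min\{(t-\sigma_2)^+,t-c\}\ge0$ belongs to $H^1_0(B)$. On $\{c<\sigma_2<t\}$ it satisfies
$$-\nabla\psi=\nabla\sigma_2=(\partial_2\sigma_1,\,-\partial_1\sigma_1-F),$$
and $\nabla\psi=0$ a.e. elsewhere. Therefore
$$\int_B|\nabla\psi|^2dx=\int_B(\partial_2\psi\,\partial_1\sigma_1-\partial_1\psi\,\partial_2\sigma_1)\,dx+\int_BF\,\partial_2\psi\,dx .$$
The Jacobian integrates to zero. The last integral equals $0$ or $-2\int_{B\cap\{x_2=0\}}\psi\,ds\le0$. Thus $\psi=0$, which is (4.3).

*Step 3: growth at a reentrant corner.* Let $S=\{0<\vartheta<\omega\}$ in polar coordinates $(\varrho,\vartheta)$ with $\omega>\pi$, and fix $\pi/\omega<\gamma<1$. For $\kappa>0$ consider
$$U:=\kappa\varrho^\gamma\cos(\gamma(\vartheta-\omega/2))\qquad\text{in }D:=\{\varrho<r_0,\ |\vartheta-\omega/2|<\pi/(2\gamma)\}.$$
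This function is harmonic, $\partial_\varrho U\ge0$, and $|\nabla U|=\kappa\gamma\varrho^{\gamma-1}$ decreases in $\varrho$. By (2.2), $D\Phi_0(\nabla U)=a(\varrho)\nabla U$ with a nondecreasing Lipschitz function $a$. Hence $-\operatorname{div}D\Phi_0(\nabla U)\le0$. For small $\kappa$ one has $U\le u$ on $\partial D$, and Lemma 2.1(b) gives $U\le u$ in $D$. Let $y_0$ be the unit vector on the bisector of $S$. Then
$$m(r):=u(ry_0)\ge\kappa r^\gamma,\qquad\text{and so }r/m(r)\to0\text{ as }r\to0 .$$

*Step 4: blow-up.* Let $U_r(x):=u(rx)/m(r)$ and $\Sigma_r(x):=r\sigma(rx)/m(r)$. The function $U_r\ge0$ vanishes on $\partial S$ and satisfies $U_r(y_0)=1$. It solves a linear equation in divergence form with coefficient in $[\mu_1,\mu_2]$ and right-hand side $r^2/m(r)\to0$.

Fix $K>2$ and subtract from $U_r$ the solution of this equation in $H_0^1(S\cap B_{2K})$. That solution lies between $0$ and $U_r$ and tends to zero uniformly. The difference is a nonnegative solution of the homogeneous equation that vanishes on $\partial S\cap B_{2K}$. By the Harnack inequality and the Carleson estimate [5, Theorem 1.1], such a solution is bounded on $S\cap B_K$ by $C(K)$ times its value at $y_0$.

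Consequently $U_r$ is bounded in $H^1$ and in a Hölder norm on every bounded part of $S$. Moreover, $|\Sigma_r-\mu_1\nabla U_r|\le cr/m(r)\to0$. Every subsequential limit of $U_r$ is therefore harmonic and nonnegative in $S$, vanishes continuously on $\partial S$, and equals $1$ at $y_0$. A conformal map to the half plane identifies it as $U_0=\varrho^{\pi/\omega}\sin(\pi\vartheta/\omega)$. By (4.1), $\Sigma_r\rightharpoonup\mu_1\nabla U_0$ in $H^1$ on every disc that is admissible for $S$.

Suppose the assertion fails. Then there are Lebesgue points $x_j\to0$ of $\sigma$ with $\sup_j|\sigma(x_j)|<\infty$. Let $r_j:=|x_j|$ and assume $x_j/r_j\to y$. Put $\nu:=\nabla U_0(y)/|\nabla U_0(y)|$, which is the inner normal if $y\in\partial S$. Choose $t>0$ and an admissible disc $B(y,2s)$ on which $\mu_1\partial_\nu U_0\ge2t$.

By Fatou's lemma, a subsequence of $\Sigma_{r_j}$ is bounded in $H^1(\partial B(y,s'))$ for some $s'\in(s,2s)$. It converges uniformly on this circle, so $\Sigma_{r_j}\cdot\nu\ge t$ there for large $j$. Then (4.3) gives $|\sigma(x_j)|\ge t\,m(r_j)/r_j\to\infty$, a contradiction. ∎

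## 5. Stability of the primal variable and of the design

Throughout this section, **$\Omega$ is convex, of class $C^{1,1}$, or a polygon**.

**Theorem 5.1.** *There is $C_\Omega=C(\Omega,\mu_1,\mu_2,c)$ such that $\|v-u\|^2\le C_\Omega(E(v)-E(u))$ for all $v\in V$. In particular, $u$ and $\theta^*$ are unique.*

*Proof.* Theorem 3.2 covers convex domains. On a $C^{1,1}$ domain, $u$ is Lipschitz continuous by [11] or [12, Theorem 4.1], and Theorem 3.1 applies. In these two cases set $\chi:=0$ for later use.

Let $\Omega$ be a nonconvex polygon. By Lemma 4.2 there is a small $r_0$ such that $|\nabla u|\ge2t_2$ a.e. on the union $N$ of the sectors $\Omega\cap B(x^*,2r_0)$ at the reentrant corners. Moreover, $u$ is Lipschitz continuous on the Lipschitz domain $\Omega':=\Omega\setminus\bigcup\overline{B(x^*,r_0)}$. Let $0\le\chi\le1$ be smooth with $\chi=1$ on $\Omega\setminus\Omega'$ and $\chi=0$ on $\Omega\setminus N$.

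The function $\Phi_0(a)-\mu_1|a|^2/2$ is constant for $|a|\ge t_2$ and has oscillation $\mu_1t_2(t_2-t_1)/2$. For a.e. $x\in N$, this gives $B(x,\xi)=\mu_1|\xi|^2/2$ if $|\xi|\le t_2$, and
$$B(x,\xi)\ge\frac{\mu_1}2\big(|\xi|^2-t_2(t_2-t_1)\big)\ge\frac{\mu_1t_1}{2t_2}|\xi|^2\qquad\text{if }|\xi|\ge t_2 .$$
Let $d:=v-u$. It vanishes on the sides, so the Friedrichs inequality on each sector shows $\|d\|^2_{H^1(N)}\lesssim e(d)$. By (2.3), the function $d_0:=(1-\chi)d\in H^1_0(\Omega')$ satisfies
$$e(d_0)\le e(d)+\tfrac{\mu_2}2\|\nabla d_0\|^2_{L^2(N)}\lesssim e(d).$$
Theorem 3.1 on $\Omega'$ gives $\|d_0\|^2\lesssim e(d_0)$, and $\|d\|\le\|d_0\|+\|d\|_{L^2(N)}$. ∎

**Theorem 5.2.** (a) *Every design $\theta$ with $\int\theta\,dx=\int\theta^*dx$ satisfies*
$$\|\theta-\theta^*\|_*^2+\|v_\theta-u\|^2+\|\tau_\theta-\sigma\|^2\lesssim J(\theta^*)-J(\theta).$$
(b) *Every $v\in V$ satisfies $\|\Lambda(|\nabla v|)-\theta^*\|_*^2\lesssim E(v)-E(u)$.*

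A weak norm is unavoidable in (a). On a $C^{1,1}$ domain with connected boundary other than a ball, and for a volume in $(0,|\Omega|)$, the design $\theta^*$ is not a characteristic function. Nevertheless there are maximizing sequences of characteristic functions [12, Theorems 2.1 and 4.2]. Their $L^1$ distance to $\theta^*$ stays bounded away from zero.

The proof uses the following lemma, with the cutoff function $\chi$ from the preceding proof.

**Lemma 5.3.** *For $\phi\in H^1(\Omega)$, the field $q_\phi:=(1-\chi)\phi\,\sigma$ satisfies $\|q_\phi\|+\|\operatorname{div}q_\phi\|\lesssim\|\phi\|_{H^1(\Omega)}$. Let $\theta$ be a design, $\tau\in L^2(\Omega;\mathbb R^n)$, $p:=k(\theta)\tau$, and $\omega_\theta:=|\theta-\theta^*|\min\{1,||\sigma|-c|\}$. Then*

$$|(\theta-\theta^*,\phi)|\lesssim\big(\|\sigma-\tau\|+\|\omega_\theta\|\big)\|\phi\|+|(p-\nabla u,q_\phi)| .\tag{5.1}$$

*If $\theta=\Lambda(|p|)$, then $\tau=D\Phi_0(p)$ and $\omega_\theta\le|\sigma-\tau|$.*

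*Proof.* The stress is bounded where $\chi<1$, and $|\sigma|\ge2c$ where $\chi>0$. The first assertion follows from $\operatorname{div}q_\phi=\sigma\cdot\nabla((1-\chi)\phi)-(1-\chi)\phi$. In the identity
$$c^2\phi=c^2\chi\phi+(1-\chi)(c^2-|\sigma|^2)\phi+\sigma\cdot q_\phi,$$
the first two terms on the right are bounded by $C\min\{1,||\sigma|-c|\}\,|\phi|$. For the third term use
$$\alpha(\theta-\theta^*)\sigma=k(\theta)(\sigma-\tau)+p-\nabla u .$$
This proves (5.1).

If $\theta=\Lambda(|p|)$, then $\tau=D\Phi_0(p)$ by (2.2). Wherever $\theta\ne\theta^*$, the number $c$ lies between $|\sigma|$ and $|\tau|$. Hence $\omega_\theta\le|\sigma-\tau|$. ∎

*Proof of Theorem 5.2.* Since $\nabla u=k(\theta^*)\sigma$, it holds that $v_{\theta^*}=u$ and $\tau_{\theta^*}=\sigma$. The orthogonality $(k(\theta)\tau_\theta,\sigma-\tau_\theta)=0$ and the volume constraint give

$$J(\theta^*)-J(\theta)=\frac12\int k(\theta)|\sigma-\tau_\theta|^2dx+\frac\alpha2\int(\theta^*-\theta)(|\sigma|^2-c^2)\,dx .\tag{5.2}$$

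The last integrand equals $|\theta-\theta^*|\,||\sigma|^2-c^2|\ge c\,\omega_\theta^2$. Hence $\|\sigma-\tau_\theta\|^2+\|\omega_\theta\|^2\lesssim J(\theta^*)-J(\theta)$.

By (2.1) and (2.2), $E(v_\theta)\le-J(\theta)+\frac12\alpha c^2\int\theta\,dx$, with equality for $\theta=\theta^*$. Theorem 5.1 therefore gives $\|v_\theta-u\|^2\le C_\Omega(J(\theta^*)-J(\theta))$. Now apply (5.1) with $p=\nabla v_\theta$ and use
$$(\nabla v_\theta-\nabla u,q_\phi)=(u-v_\theta,\operatorname{div}q_\phi).$$
This proves (a).

For (b), apply Lemma 5.3 in the same way with $p=\nabla v$ and $\theta=\Lambda(|\nabla v|)$. Here (2.3) bounds $\|\sigma-\tau\|$, and Theorem 5.1 bounds $\|u-v\|$. ∎

## 6. Error analysis

In this section $\Omega$ is a polygon and $(u_{\varepsilon h},\sigma_{\varepsilon h})$ solves (2.6).

### 6.1. A priori error analysis

**Theorem 6.1.** *On every shape-regular triangulation,*
$$\|\sigma-\sigma_{\varepsilon h}\|+\|u-u_{\varepsilon h}\|+\|\theta^*-\theta_{\varepsilon h}\|_*\lesssim\big(H+\|\varepsilon\|_\infty\big)^{1/2}.$$

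The field $p_{\varepsilon h}$ need not be close to a gradient in $L^2$, so Theorem 5.1 cannot be applied directly. The proof uses its dual form, which bounds the response of the minimal energy to a change of the load.

*Proof.* Abbreviate $\mathfrak h:=H+\|\varepsilon\|_\infty$ and $p:=p_{\varepsilon h}$. Let $\Pi_0$ be the $L^2$ projection onto $P_0(\mathcal T)$. Fortin's interpolation $I_F$ satisfies $\operatorname{div}I_F\tau=\Pi_0\operatorname{div}\tau$ [3]. For $\tau\in W^{1,4/3}(\Omega;\mathbb R^2)$, scaling gives

$$\|\tau-I_F\tau\|_{L^{4/3}(\Omega)}\lesssim H\|D\tau\|_{L^{4/3}(\Omega)},\qquad\|\tau-I_F\tau\|\lesssim H^{1/2}\|D\tau\|_{L^{4/3}(\Omega)}.\tag{6.1}$$

*Step 1: perturbed loads.* Let $g\in H^1(\Omega)$ with $\|g\|_\infty+\|\nabla g\|\lesssim1$. By Lemma 4.1, $\sigma_{1+g}$ is bounded in $W^{1,4/3}\subset L^4$. The inequality $\Phi_0^*(a+b)-\Phi_0^*(a)\le(|a|+|b|)|b|/\mu_1$, Hölder's inequality, (6.1), and (2.5) give
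$$\int\Phi_\varepsilon^*(I_F\sigma_{1+g})\,dx\le\int\Phi^*_0(\sigma_{1+g})\,dx+CH .$$
Convexity and (2.6) give
$$\int\big(\Phi_\varepsilon^*(I_F\sigma_{1+g})-\Phi_\varepsilon^*(\sigma_{\varepsilon h})\big)dx\ge(p,I_F\sigma_{1+g}-\sigma_{\varepsilon h})=(u_{\varepsilon h},g).$$
Hence

$$(u_{\varepsilon h},g)+\int\Phi_\varepsilon^*(\sigma_{\varepsilon h})\,dx\le\int\Phi_0^*(\sigma_{1+g})\,dx+CH.\tag{6.2}$$

For $g=0$, this and (2.5) show $\|p\|\lesssim\|\sigma_{\varepsilon h}\|\lesssim1$. Then (2.4) and (2.5) imply
$$\int\Phi_\varepsilon^*(\sigma_{\varepsilon h})\,dx\ge\int\Phi_0^*(\sigma)\,dx+\frac{\|\sigma-\sigma_{\varepsilon h}\|^2}{2\mu_2}-C\mathfrak h .$$
On the other hand, (2.4) and Theorem 5.1 give
$$\int\Phi_0^*(\sigma_{1+g})\,dx=\max_{v\in V}\big((g,v)-E(v)\big)\le\int\Phi_0^*(\sigma)\,dx+(g,u)+\frac{C_\Omega}4\|g\|^2 .$$
Inserting both estimates into (6.2) yields

$$\frac{\|\sigma-\sigma_{\varepsilon h}\|^2}{2\mu_2}+(u_{\varepsilon h}-u,g)\le\frac{C_\Omega}4\|g\|^2+C\mathfrak h.\tag{6.3}$$

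The choice $g=0$ proves the stress estimate.

*Step 2: the primal variable.* Test (2.6) with the Raviart–Thomas basis function of unit flux through an edge. This bounds the jump of $u_{\varepsilon h}$ across that edge by a constant times the $L^2$ norm of $p$ on the adjacent triangles. On boundary edges the exterior value is zero. Nodal averaging, with zero values at boundary nodes, therefore gives a piecewise affine $v_h\in V$ with
$$\|\nabla v_h\|+\|h^{-1}(v_h-u_{\varepsilon h})\|\lesssim\|p\|\lesssim1 .$$

Let $w:=v_h-u$ and $\bar w:=\max\{-1,\min\{w,1\}\}$. Then $g:=\bar w/C_\Omega$ is admissible in (6.3). Since $(w,\bar w)\ge\|\bar w\|^2$ and $|(v_h-u_{\varepsilon h},g)|\lesssim H$, it follows that $\|\bar w\|^2\lesssim\mathfrak h$. The planar embedding $W_0^{1,1}(\Omega)\subset L^2(\Omega)$ gives
$$\|w-\bar w\|\lesssim\int_{\{|w|>1\}}|\nabla w|\,dx\le\|\nabla w\|\,|\{|w|>1\}|^{1/2}\lesssim\|\bar w\| .$$
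Hence $\|u-u_{\varepsilon h}\|\lesssim\mathfrak h^{1/2}$.

*Step 3: the design.* Apply Lemma 5.3 with $\theta=\theta_{\varepsilon h}$ and $\tau=\sigma_{\varepsilon h}-\varepsilon p$, so that $\|\sigma-\tau\|\lesssim\mathfrak h^{1/2}$. Let $\|\phi\|_{H^1(\Omega)}\le1$. The exponent in Lemma 4.1 exceeds $4/3$, and $H^1(\Omega)\subset L^s(\Omega)$ for all $s<\infty$. Thus $\|q_\phi\|_{W^{1,4/3}(\Omega)}\lesssim1$. By (2.6),
$$(p-\nabla u,q_\phi)=(p,q_\phi-I_Fq_\phi)+(u-u_{\varepsilon h},\operatorname{div}q_\phi).$$
By (6.1) and Step 2, the right-hand side is $O(\mathfrak h^{1/2})$. The estimate (5.1) concludes the proof. ∎

### 6.2. A posteriori error analysis

For any $v\in V$ define
$$\eta(v)^2:=\|\sqrt{\mu_2+\varepsilon}\,(p_{\varepsilon h}-\nabla v)\|^2+\mu_1^{-2}\|\sqrt\varepsilon\,\sigma_{\varepsilon h}\|^2 .$$
Up to constants, $\min_V\eta$ is the bound for the stress error in [6, Theorem 5.3].

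**Theorem 6.2.** *Every $v\in V$ satisfies*
$$\|u-v\|^2\le\tfrac12C_\Omega\,\eta(v)^2,\qquad\|\theta^*-\theta_{\varepsilon h}\|_*\lesssim\eta(v),\qquad\|u-u_{\varepsilon h}\|\lesssim\eta(v)+\|h\,\sigma_{\varepsilon h}\| .$$
*On a convex polygon one may take $C_\Omega=33\,rR/\mu_1$.*

*Proof.* Write $p:=p_{\varepsilon h}$. Since $\sigma_{\varepsilon h}\in Q(1)$, (2.4) gives
$$E(v)-E(u)+\frac{\|\sigma-\sigma_{\varepsilon h}\|^2}{2\mu_2}\le\int\big(\Phi_0(\nabla v)+\Phi_0^*(\sigma_{\varepsilon h})-\sigma_{\varepsilon h}\cdot\nabla v\big)dx .$$
By $\Phi_0\le\Phi_\varepsilon$, (2.5), and $\sigma_{\varepsilon h}=D\Phi_\varepsilon(p)$, the integrand is at most
$$\Phi_\varepsilon(\nabla v)-\Phi_\varepsilon(p)-D\Phi_\varepsilon(p)\cdot(\nabla v-p)+\frac{\varepsilon|\sigma_{\varepsilon h}|^2}{2\mu_1^2}.$$
The integral is therefore at most $\eta(v)^2/2$, and Theorem 5.1 gives the first estimate.

The second follows from Lemma 5.3 with $\tau=\sigma_{\varepsilon h}-\varepsilon p$ and
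$$(p-\nabla u,q_\phi)=(p-\nabla v,q_\phi)+(u-v,\operatorname{div}q_\phi).$$

Finally, (2.6) shows $(\Pi_0v-u_{\varepsilon h},\operatorname{div}\tau_h)=(p-\nabla v,\tau_h)$ for $\tau_h\in RT_0(\mathcal T)$. The discrete inf-sup condition [3] gives $\|\Pi_0v-u_{\varepsilon h}\|\lesssim\|p-\nabla v\|$. Since $\|v-\Pi_0v\|\lesssim\|h\nabla v\|\lesssim\|h\sigma_{\varepsilon h}\|+\|p-\nabla v\|$, the third estimate follows. ∎

*Remark 6.3.* Extend the designs by zero, and let $K_\rho$ be convolution with a standard mollifier of radius $\rho\le1$. Then
$$\|K_\rho\theta_{\varepsilon h}-\theta^*\|\lesssim\rho^{-1}\|\theta_{\varepsilon h}-\theta^*\|_*+\|K_\rho\theta^*-\theta^*\|.$$
The filtered designs thus converge strongly to $\theta^*$ if $\rho\to0$ and $(H+\|\varepsilon\|_\infty)/\rho^2\to0$.

*Remark 6.4.* Theorems 5.1 and 5.2(b) apply to every conforming approximation, so any guaranteed lower energy bound also bounds the errors of the primal variable and the design. Neither the efficiency of $\eta$ nor the optimality of the order in Theorem 6.1 is claimed.

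## 7. Examples

### 7.1. The norm in Theorem 3.1

Let $W=\Phi_0$, $f=1$, $t_1<t<t_2$, and
$$u(x):=t\Big(\sqrt{c^2-x_1^2}-x_2\Big)\qquad\text{on }\Omega:=(-\ell,\ell)^2 .$$
For small $\ell$, $|\nabla u|$ stays in a compact subset of $(t_1,t_2)$. The stress $\sigma=-(x_1,\sqrt{c^2-x_1^2})$ has divergence $-1$, so $u$ minimizes $E$ for its own boundary values. For small $|\xi|$, $B(x,\xi)$ is bounded by a constant times the square of the component of $\xi$ orthogonal to $\nabla u$.

Let $\zeta\in C_c^\infty(\Omega)$ with $\zeta(0)=1$, let $g$ be small in $C^1(\mathbb R)$, and put $d_j:=j^{-1}\zeta\,g(j(u-u(0)))$. Then
$$e(d_j)\lesssim j^{-2}\|g(j(u-u(0)))\,\nabla\zeta\|^2 .$$

If $g$ is a nonzero multiple of the sine, then $j^2e(d_j)$ is bounded, while $jd_j$ tends to zero weakly but not strongly in $L^2(\Omega)$. By compactness, (1.2) fails in $H^s(\Omega)$ for every $s>0$.

If $g\ne0$ has compact support, then $e(d_j)\lesssim j^{-3}$ and $\|d_j\|^2_{L^p(\Omega)}\gtrsim j^{-2-2/p}$. Hence (1.2) fails in $L^p(\Omega)$ for every $p>2$.

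### 7.2. The condition on the load

Let $W=\Phi_0$, $\Omega=\{1<|x|<R\}\subset\mathbb R^2$, and $f=c/|x|$ on $\overline\Omega$. Every radial function with slope in $[-t_2,-t_1]$ has the stress $-cx/|x|\in Q(f)$. Infinitely many of these functions share the same boundary values, so the minimizer is not unique; compare the counterexamples in [19].

Here $f+x\cdot\nabla f=0$. Thus positivity of $f$ cannot replace (3.1), and the inequality in (3.1) has to be strict. The limit $R\downarrow1$ shows that the sufficient condition $R|\nabla f|<f$ cannot be relaxed by any factor larger than one.

### 7.3. The exponent in Theorem 5.2

Assume $0<\int\theta^*dx<|\Omega|$. Then $\theta^*$ is not constant. Otherwise $u$ would be smooth with $|\nabla u|$ constant and positive, which is impossible at its maximum.

Hence there are an index $i$ and a function $\phi\in C_c^\infty(\Omega)$, supported in a small ball, with $(\theta^*,\partial_i\phi)\ne0$. Let $\Psi_s$ be the flow of a smooth, compactly supported, divergence-free field in $\Omega$ that equals the $i$th unit vector on this ball. The designs $\theta_s:=\theta^*\circ\Psi_s^{-1}$ have the volume of $\theta^*$, and
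$$(\theta_s-\theta^*,\phi)=s\,(\theta^*,\partial_i\phi)+O(s^2).$$
A change of variables in (2.1) shows that $s\mapsto J(\theta_s)$ is smooth. It is maximal at $s=0$. Therefore
$$J(\theta^*)-J(\theta_s)\lesssim s^2\lesssim\|\theta_s-\theta^*\|_*^2\qquad\text{for small }|s|.$$
The exponent in Theorem 5.2(a) is thus sharp on every domain that the theorem covers.
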